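# The Limits of Direct Hessian Inversion for Logistic Regression with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined de-biased lasso of Xia, Nan and Li (2020) estimates the inverse information matrix by inverting the sample Hessian at the lasso estimate. They bound the spectral norm error by $L^2\sqrt{p/n}+s\lambda$, where $L$ bounds the sub-Gaussian norm of the weighted covariates, $s$ is the sparsity and $\lambda\asymp\sqrt{\log p/n}$. We determine how far this bound can be improved for logistic regression with bounded covariates, a bounded linear predictor and a well-conditioned information matrix. Let $L$ range from a large constant to $\sqrt{p/\log p}$, its largest possible order. Under their sparsity condition $s\log p\sqrt{p/n}\to0$, the minimax rate is $(\sqrt p+L\log L)/\sqrt n$. The inverse outer product of the scores attains this rate. The inverse Hessian pays an additional $\lambda\sqrt{s\min(s,L^2\log L)}$ in the worst case. When only $s\lambda\to0$ is assumed, a sample size of order $p+L^2\log^2L$ is necessary and sufficient to guarantee a Hessian with bounded inverse. The upper bounds rest on a new inequality for the lower tail of a sample covariance matrix, which needs only fourth moments and has two sharp leading constants.

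## 1 Introduction

Genotypes are bounded, but a vector of genotypes need not behave like a Gaussian vector. A small ancestry group with shifted allele frequencies produces a linear combination of covariates that is moderate for most subjects and very large for a few. In a joint regression on many variants, it is natural to ask how much such directions damage the standard errors.

Xia et al. (2020) made this question quantitative. For generalized linear models (GLMs) with $p<n$, they replaced the node-wise lasso of van de Geer et al. (2014) by the inverse $\widetilde\Theta$ of the sample Hessian. They took the covariates to be bounded, yet allowed the sub-Gaussian norm $L_p$ of the weighted covariate vector to grow. Their Lemma 2 states that
$$\|\widetilde\Theta-\Theta\|=O_P\big(L_p^2\sqrt{p/n}+s\lambda\big),\tag{1}$$
where $\Theta$ is the inverse information matrix. This error controls the model-based variances of all linear combinations at once. It is also the source of their worst-case requirement $p^4\log p/n\to0$. A later version of their work (Xia et al., 2021) no longer tracks $L_p$.

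Several lines of work bear on the first term of (1). Jeong et al. (2022) reduced the factor $L_p^2$ to $L_p\sqrt{\log L_p}$, which is optimal for general sub-Gaussian vectors. Bounds under moment assumptions (Srivastava and Vershynin, 2013; Oliveira, 2016; Tikhomirov, 2018) also multiply the dimension by a moment constant. Rudelson (1999) used only boundedness and obtained $\sqrt{p\log p/n}$. Together these results leave a factor $\min\{L_p\sqrt{\log L_p},\sqrt{\log p}\}$ in front of $\sqrt{p/n}$. The free probability bounds of Bandeira et al. (2023) and Brailovskaya and van Handel (2024) remove such logarithms under a condition that can fail here even for bounded $L_p$; see Remark 2.

We find the exact form of both terms of (1). Consider logistic regression under the regularity conditions of Xia et al. (2020), with $L_p\le L$ and $L$ between a large constant and $\sqrt{p/\log p}$.

1. If $s\log p\sqrt{p/n}\to0$, the minimax rate for $\Theta$ is $(\sqrt p+L\log L)/\sqrt n$. The sub-Gaussian norm therefore enters additively, and it costs nothing until it reaches $\sqrt p/\log p$.
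2. Under the same condition, the worst-case error of $\widetilde\Theta$ contains the further term $\lambda\sqrt{s\min(s,L^2\log L)}$. This can exceed the minimax rate by a factor of $\sqrt p$.
3. If $s\lambda\to0$, the sample size needed to guarantee stable inversion has exact order $p+L^2\log^2L$.

To show that our examples are the worst possible, we prove a matrix inequality in which the logarithm of the dimension multiplies only a directional fourth moment. To our knowledge this inequality is new.

Section 2 sets up the model. Section 3 gives the examples and lower bounds. Section 4 gives the matrix inequality and the upper bounds, which cover canonical GLMs with bounded responses. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Background

### 2.1 Notation

For a matrix, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order. The sample mean is $\mathbb P_n$. For a random variable, $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$. For a random vector, $\|z\|_{\psi_2}=\sup_u\|z^Tu\|_{\psi_2}$. Throughout, $u$ ranges over unit vectors.

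A *sign* is a $\{-1,1\}$-valued variable, with mean zero unless stated otherwise. The dimension $p$ includes the intercept, and $p\to\infty$ in asymptotic statements. The positive constants $c,C$ may change from line to line. They never depend on $n,p,s$ or $L$.

### 2.2 Generalized linear models

We observe $n$ independent copies of $(y,x)$, where $x\in\mathbb R^p$ has first entry 1. Given $x$, the response has density $\exp\{y\,x^T\xi^0-b(x^T\xi^0)\}$ with respect to a fixed nondegenerate measure. Put
$$\varepsilon=y-\dot b(x^T\xi^0),\qquad w=\ddot b(x^T\xi^0),\qquad \Sigma=\mathbb E(w\,xx^T),\qquad\Theta=\Sigma^{-1},$$
and $L_p=\|\Sigma^{-1/2}x\sqrt w\|_{\psi_2}$. In this setting the conditions of Xia et al. (2020) take the following form.

- (C1) $\|x\|_\infty\le K$.
- (C2) The eigenvalues of $\Sigma$ lie in $[c_{\min},c_{\max}]\subset(0,\infty)$.
- (C3) The response takes values in a fixed bounded set.
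- (C4) $|x^T\xi^0|\le K_0$.

Under (C3), each derivative of $b$ is a cumulant of a bounded variable, so it is bounded on $\mathbb R$. With (C4) this gives $c\le w\le C$. Hence $\|x\|_{\psi_2}\asymp L_p$, and the eigenvalues of $\mathbb Exx^T$ lie in $[c,C]$, which is their condition (C5).

For $1\le s\le p$ and $L\ge1$, let $\mathcal M(p,s,L)$ be the set of laws satisfying (C1)–(C4) with $\|\xi^0\|_0\le s$ and $L_p\le L$.

### 2.3 Estimators of the inverse information matrix

The lasso estimate $\widehat\xi$ minimizes
$$\mathbb P_n\{b(x^T\xi)-y\,x^T\xi\}+\lambda\sum_{j\ge2}|\xi_j|,\qquad \lambda=A\sqrt{\log p/n},$$
where $A$ is a sufficiently large constant. Write $\widehat\Sigma_\xi=\mathbb P_n\ddot b(x^T\xi)xx^T$. We compare
$$\widetilde\Theta=\widehat\Sigma_{\widehat\xi}^{-1}\qquad\text{and}\qquad\check\Theta=\check\Sigma^{-1},\quad\check\Sigma=\mathbb P_n\{y-\dot b(x^T\widehat\xi)\}^2xx^T.$$
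The first is the estimator of Xia et al. (2020). The second is the classical outer product estimator (Berndt et al., 1974), evaluated at the lasso. If a matrix to be inverted is singular, we count the error as infinite.

Our rates are expressed through
$$m=\min\{p,\,L^2\log(eL)\},\qquad r_n=\sqrt{\frac{p+m\log p}{n}},\qquad\zeta_n=\lambda\sqrt{s\min(s,m)}.$$

Lemma 1(a) shows that $L_p\le C\sqrt{p/\log p}$ always holds, so larger values of $L$ add nothing. For $L$ in this range, $m\asymp L^2\log(eL)$. Since $m\log p\le m\log m+p$, we then have
$$r_n\asymp\frac{\sqrt p+L\log L}{\sqrt n}.$$

## 3 Limits in the "large $n$, diverging $p$" scenario

In this section the model is logistic, with $K=1$, $K_0=2$, $c_{\min}=1/20$ and $c_{\max}=1$. The results remain true for more permissive constants.

### 3.1 Two examples

**Example 1 (many small strata).** Let $k$ be a power of two with $4\le k\le p-1$, and let $h_1,\dots,h_k\in\{-1,1\}^k$ be the rows of a Hadamard matrix. Draw a stratum $J$ with probabilities $\pi_j$, where $1/2\le k\pi_j\le2$. Let $\eta$ be an independent sign, and put
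$$x=(1,\ \eta h_J,\ \text{further independent signs}),\qquad\xi^0=0.$$
Then $4\Sigma=\operatorname{diag}(1,\sum_j\pi_jh_jh_j^T,I)$. Its eigenvalues are $1$ and the numbers $k\pi_j$.

**Example 2 (one rare subpopulation).** Let $d=s-1$, $3\le k\le d$ and $s\lambda\le1$. Draw $B\sim\text{Bernoulli}(1/k)$ and put
$$U=\tfrac12\sqrt{k/d}\,(B-1/k).$$
Given $B$, let the first $d$ covariates after the intercept be independent signs with mean $U$. Let the remaining covariates be independent signs. The intercept coefficient is 1, the next $d$ coefficients equal $\lambda$, and the others vanish.

With $\nu=\mathbb EU^2\le1/(4d)$, we have
$$\mathbb Exx^T=\operatorname{diag}\{1,\ (1-\nu)I+\nu\mathbf 1\mathbf 1^T,\ I\}.$$
Its eigenvalues lie in $[3/4,5/4]$, and $1/10\le w\le1/4$.

Both examples satisfy (C1)–(C4), and their non-intercept covariates have mean zero and variance one. Lemma 1(a), applied to projections of $\eta h_J$ or to $\sqrt d\,U$, together with Hoeffding's lemma for the independent signs, gives
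$$L_p\le C\sqrt{k/\log k}.$$
Consequently, there are absolute constants $c_0\le1/2$ and $L_0$ such that both examples belong to $\mathcal M(p,s,L)$ whenever $L\ge L_0$ and $k\le c_0m$. We take $L_0$ and $p$ large enough that $c_0m\ge8$.

In Example 1, the moment of order $\log k$ in the direction $h_1$ shows that $L_p\asymp\sqrt{k/\log k}$. Thus the order $\sqrt{p/\log p}$ is attained.

### 3.2 Lower bounds

**Theorem 1.** *Consider logistic regression with the constants above. There are absolute constants $c,L_0>0$ such that the following hold for $L\ge L_0$ and all large $p$.*

*(a) If $n\le c(p+m\log p)$, then under some law in $\mathcal M(p,s,L)$, with probability tending to one, $\widehat\Sigma_\xi$ is singular for every $\xi$.*

*(b) If $n\ge p\log p$, then*
$$\inf_{\widehat\Theta}\ \sup_{P\in\mathcal M(p,s,L)}P\big(\|\widehat\Theta-\Theta\|\ge c\,r_n\big)\ge\frac12,$$
*where the infimum is over all estimators. This remains true when $\xi^0=0$ is known.*

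*(c) If $s\ge4$ and $s\lambda\to0$, then under some law in $\mathcal M(p,s,L)$,*
$$P\big(\|\widetilde\Theta-\Theta\|\ge c\,\zeta_n\big)\to1.$$

Part (c) comes from Example 2, where the lasso sets every slope to zero. The discarded effects nearly cancel for a typical subject. Within the rare subpopulation they add up, so the Hessian gives that group the wrong weight.

## 4 Attaining the limits

### 4.1 A matrix inequality

**Theorem 2.** *(a) Let $z,z_1,\dots,z_n$ be independent and identically distributed in $\mathbb R^p$, with $\mathbb E\|z\|_2^4<\infty$. Put*
$$V=\mathbb Ezz^T,\qquad\sigma^2=\big\|\mathbb E\|z\|_2^2zz^T\big\|,\qquad\kappa=\sup_u\mathbb E(z^Tu)^4.$$
*For every $\theta>0$,*
$$\mathbb E\operatorname{tr}\exp\Big\{\theta\sum_{i=1}^n(V-z_iz_i^T)\Big\}\le p\exp\Big\{(2\sqrt n+1)\sigma\theta+\frac{n\kappa\theta^2}2\Big\}.\tag{2}$$
*Hence, for every $t>0$, with probability at least $1-e^{-t}$,*
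$$\lambda_{\max}(V-\mathbb P_nzz^T)\le\frac{(2\sqrt n+1)\sigma}{n}+\sqrt{\frac{2\kappa(\log p+t)}n}.\tag{3}$$

*(b) Let $v_1,\dots,v_N\in\mathbb R^p$ be fixed, and let $G=\sum_jg_jv_jv_j^T$ with independent standard normal $g_j$. Put*
$$\sigma_G^2=\Big\|\sum_j\|v_j\|_2^2v_jv_j^T\Big\|,\qquad\kappa_G=\sup_u\sum_j(v_j^Tu)^4.$$
*For every $\theta>0$,*
$$\mathbb E\operatorname{tr}e^{\theta G}\le p\exp(2\sigma_G\theta+\kappa_G\theta^2/2).\tag{4}$$
*In particular, $\mathbb E\lambda_{\max}(G)\le2\sigma_G+\sqrt{2\kappa_G\log p}$.*

**Remark 1.** Both leading constants in (3) are sharp when $p\to\infty$ and $n$ grows sufficiently fast. For standard normal $z$, we have $\sigma^2=p+2$ and $\kappa=3$, and the left side is at least $\{2-o_P(1)\}\sqrt{p/n}$ (Bai and Yin, 1988). For $z$ uniform on $\{\sqrt p\,e_j\}_{j\le p}$, we have $\sigma^2=\kappa=p$, and the smallest multinomial count gives $\{1+o_P(1)\}\sqrt{2p\log p/n}$.

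For isotropic $z$ with $\|z\|_2^2\le Cp$, the bound of Oliveira (2016) has order $\sqrt{\kappa p/n}$. Inequality (3) gives $\sqrt{(p+\kappa\log p)/n}$.

**Remark 2.** Part (b) has the form of the bound of Bandeira and van Handel (2016) for independent entries. For general Gaussian series, Bandeira et al. (2023) showed that a bound of this form fails. They proved instead that $\mathbb E\|G\|\le2\sigma_G+C(\sigma_Gv)^{1/2}(\log p)^{3/4}$, where $v^2$ is the norm of the covariance matrix of the entries.

In our problem $v$ can be as large as $\sigma_G$ even for bounded $L_p$. This happens when the covariates come in pairs of signs that agree in half of the population and disagree in the other half. Tropp (2025) bounds lower tails of positive semidefinite sums by those of a Gaussian matrix, whose extreme eigenvalue must then be bounded separately.

**Remark 3.** The proof uses the expression in Lehner's (1999) formula for the spectral edge of a free semicircular operator. Interpolating between a random matrix and its free model is the idea of Bandeira et al. (2023). We also recall regularized forms of Lehner's formula serving as potentials in recent work on matrix discrepancy. The rank-one update follows Batson et al. (2012) and Srivastava and Vershynin (2013), and the trace exponential method is due to Ahlswede and Winter (2002). The step we add is (9), where the optimality condition of the potential bounds its quadratic variation by $\kappa$.

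### 4.2 Theoretical results for GLMs

**Theorem 3.** *Assume $s\lambda\to0$. The following hold along any sequence of laws in $\mathcal M(p,s,L)$.*

*(a) There is a constant $C$ such that, if $n\ge C(p+m\log p)$, then with probability tending to one $\widetilde\Theta$ exists and $\|\widetilde\Theta\|\le4/c_{\min}$.*

*(b) If $p\log p/n\to0$, then*
$$\|\widetilde\Theta-\Theta\|=O_P(r_n+\zeta_n),\qquad\|\check\Theta-\Theta\|=O_P(r_n+\zeta_n^2).$$

The sparsity condition in Theorem 1 of Xia et al. (2020) is $\sqrt{np}\,s\lambda^2\to0$, that is, $s\log p\sqrt{p/n}\to0$. It implies both assumptions needed for Theorem 3(b). It also gives $\zeta_n^2\le sp\lambda^2=o(\sqrt{p/n})$. Since $\zeta_n=O(r_n)$ when $s\le3$, Theorems 1 and 3 yield the following.

**Corollary 1.** *Consider logistic regression as in Theorem 1, with $L\ge L_0$ and $s\log p\sqrt{p/n}\to0$. Over $\mathcal M(p,s,L)$, the minimax rate in probability for $\Theta$ in spectral norm is $r_n$, and $\check\Theta$ attains it. The worst-case rate of $\widetilde\Theta$ is $r_n+\zeta_n$. Thus $\widetilde\Theta$ is rate optimal if and only if*
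$$s\min(s,m)\log p=O(p+m\log p).$$

**Remark 4.** When $s\asymp m\asymp p$, the ratio $\zeta_n/r_n$ has order $\sqrt p$. The outer product avoids this loss because the expected squared residual has zero derivative at the true conditional mean. It needs neither sample splitting nor knowledge of $s$ or $L$.

## 5 Discussion

Both terms of (1) can be reduced, and Corollary 1 gives the endpoint for logistic regression under the sparsity condition of Xia et al. (2020). The remaining dependence on $L$ in $r_n$ comes from the frequencies of many small strata, and it affects every estimator. The term $\zeta_n$ comes from evaluating the Hessian at a shrunken estimate, and it is avoidable.

Two ranges remain open. For $n$ between $p+m\log p$ and $p\log p$, we prove stable invertibility but not the two-sided rate $r_n$. For sparsities so large that $\zeta_n^2\gg r_n$, we do not know the minimax rate.

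Condition (C3), like its counterpart in Xia et al. (2020), excludes Poisson responses. Our lower bounds concern the whole matrix $\Theta$, and they do not give necessary conditions for the asymptotic normality of one fixed contrast.

## Appendix: Lemmas and Proofs

**Lemma 1.** *(a) If $|Z|\le M$ and $\mathbb EZ^2\le M^2/k$ with $k>1$, then $\|Z\|_{\psi_2}\le M/\sqrt{\log k}$.*

*(b) Every law in $\mathcal M(p,s,L)$ satisfies $\sup_u\mathbb E(x^Tu)^4\le Cm$.*

**Proof.** (a) For $q\ge2$, we have $(\mathbb E|Z|^q)^{1/q}\le Mk^{-1/q}$ and $q^{-1/2}k^{-1/q}\le(2e\log k)^{-1/2}$. For $1\le q\le2$, we have $(\mathbb E|Z|^q)^{1/q}\le Mk^{-1/2}$.

(b) Let $Z=x^Tu$. First, $\mathbb EZ^4\le K^2p\,\mathbb EZ^2\le Cp$. Second, Hölder's inequality with $q=1+\log(eL)$ gives
$$\mathbb EZ^4\le(\mathbb EZ^2)^{1-1/q}(\mathbb E|Z|^{2q+2})^{1/q}\le C(CL^2q)^{1+1/q}\le CL^2\log(eL).\qquad\square$$

For the next lemma, let $z,V,\kappa$ be as in Theorem 2(a), with $V$ positive definite. For symmetric $M,S$, positive definite $Y$ and $\gamma>0$, define
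$$\Phi(M)=\mathbb E\{(z^TMz)zz^T\},\qquad\Gamma(Y)=Y^{-1}+\Phi(Y),$$
$$F_\gamma(S)=\inf_{Y\succ0}\operatorname{tr}\exp\{S+\gamma\Gamma(Y)\}.$$
The linear map $\Phi$ preserves positive semidefiniteness, and $\operatorname{tr}\{M\Phi(M')\}=\operatorname{tr}\{\Phi(M)M'\}$. By the Cauchy–Schwarz inequality, for every vector $v$,
$$\|\Phi(vv^T)\|=\sup_u\mathbb E(z^Tv)^2(z^Tu)^2\le\kappa\|v\|_2^2.\tag{5}$$

**Lemma 2.** *If $\gamma'\ge\gamma+1/(2\gamma)$, then for every symmetric $S$,*
$$\mathbb EF_\gamma(S+V-zz^T)\le e^{\kappa/2}F_{\gamma'}(S).$$

**Proof.** *Step 1: the optimality condition.* Since $V\succ0$, we also have $\Phi(I)\succ0$. Therefore
$$\operatorname{tr}\Gamma(Y)=\operatorname{tr}Y^{-1}+\operatorname{tr}\{\Phi(I)Y\}$$
tends to infinity when an eigenvalue of $Y$ tends to $0$ or $\infty$. Because $\operatorname{tr}e^M\ge e^{\operatorname{tr}M/p}$, the infimum defining $F_\gamma(S+V)$ is attained at some $Y\succ0$. Put
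$$H=S+V+\gamma\Gamma(Y),\qquad R=e^H/\operatorname{tr}e^H.$$
Differentiation in $Y$ gives $-Y^{-1}RY^{-1}+\Phi(R)=0$, that is,
$$Y\Phi(R)Y=R.\tag{6}$$
In particular, $f:=\operatorname{tr}\{R\Phi(Y)\}=\operatorname{tr}(RY^{-1})$ is nonnegative.

Equation (6) also says that $Y$ is a stationary point of the convex function $Y'\mapsto\operatorname{tr}\{R\Gamma(Y')\}$. The minimum of that function is therefore $2f$.

The function $\log\operatorname{tr}\exp$ is convex and has gradient $R$ at $H$. Hence, for every $Y'\succ0$,
$$\begin{aligned}\log\operatorname{tr}\exp\{S+\gamma'\Gamma(Y')\}&\ge\log\operatorname{tr}e^H+\operatorname{tr}\big[R\{\gamma'\Gamma(Y')-\gamma\Gamma(Y)-V\}\big]\\&\ge\log\operatorname{tr}e^H+2(\gamma'-\gamma)f-\operatorname{tr}(RV).\end{aligned}$$
It follows that
$$F_{\gamma'}(S)\ge(\operatorname{tr}e^H)\exp\{f/\gamma-\operatorname{tr}(RV)\}.\tag{7}$$

*Step 2: absorbing the observation.* Put $a=z^TYz$ and $h=z^TRz$. By the Sherman–Morrison formula,
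$$Y_z:=(Y^{-1}+zz^T/\gamma)^{-1}=Y-\frac{Yzz^TY}{\gamma+a}.$$
Consequently,
$$S+V-zz^T+\gamma\Gamma(Y_z)=H-D,\qquad D=\frac\gamma{\gamma+a}\,\Phi(Yzz^TY)\succeq0.$$
Here the deterministic map $\Phi$ is applied to the realized matrix $Yzz^TY$.

By (6),
$$\operatorname{tr}(RD)=\frac{\gamma}{\gamma+a}\,z^TY\Phi(R)Yz=\frac{\gamma h}{\gamma+a},$$
which lies between $h-ha/\gamma$ and $h$. Since $\mathbb Eh=\operatorname{tr}(RV)$ and $\mathbb E(ha)=f$,
$$\mathbb E\operatorname{tr}(RD)\ge\operatorname{tr}(RV)-f/\gamma.\tag{8}$$

By (5), $D^2\preceq\kappa\|Yz\|_2^2D$. A second use of (6) gives
$$\mathbb E\operatorname{tr}(RD^2)\le\kappa\,\mathbb E\{(z^TRz)\|Yz\|_2^2\}=\kappa\operatorname{tr}\{Y\Phi(R)Y\}=\kappa.\tag{9}$$

*Step 3: conclusion.* The Golden–Thompson inequality states that $\operatorname{tr}e^{H-D}\le\operatorname{tr}(e^He^{-D})$. Also, $e^{-D}\preceq I-D+D^2/2$ for $D\succeq0$. Using $Y_z$ as a candidate in the infimum, and then (8) and (9), we obtain
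$$\mathbb EF_\gamma(S+V-zz^T)\le(\operatorname{tr}e^H)\{1-\operatorname{tr}(RV)+f/\gamma+\kappa/2\}.$$
Now apply $1+t\le e^t$ and (7). $\square$

**Proof of Theorem 2.** (a) We may assume $V\succ0$. Otherwise we restrict to the range of $V$, noting that each omitted dimension contributes 1 to the trace in (2). Replacing $z$ by $\sqrt\theta z$, we may also assume $\theta=1$.

Let $\gamma_j=\sqrt j+1/2$ for $j\ge0$. Then
$$\gamma_{j+1}-\gamma_j=\frac1{\sqrt{j+1}+\sqrt j}\ge\frac1{2\gamma_j}.$$
Write $S_j=\sum_{i\le j}(V-z_iz_i^T)$. Since $\Gamma(Y)\succeq0$, we have $\operatorname{tr}e^{S_n}\le F_{\gamma_0}(S_n)$. Applying Lemma 2 conditionally to $z_n,z_{n-1},\dots,z_1$ gives
$$\mathbb E\operatorname{tr}e^{S_n}\le e^{\kappa/2}\,\mathbb EF_{\gamma_1}(S_{n-1})\le\dots\le e^{n\kappa/2}F_{\gamma_n}(0).$$
For $Y=I/\sigma$ we have $\Gamma(Y)\preceq2\sigma I$, so $F_{\gamma_n}(0)\le p\,e^{2\gamma_n\sigma}$. This proves (2). Markov's inequality, optimized over $\theta$, gives (3).

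(b) For $n\ge N^2$, put $q=n^{-1/2}$. Let $z$ equal $q^{-1/4}v_j$ with probability $q$ for each $j$, and let $z=0$ otherwise. Then $\sigma=\sigma_G$ and $\kappa=\kappa_G$. If $n_j$ counts the draws of index $j$,
$$n^{-1/2}\sum_{i=1}^n(V-z_iz_i^T)=\sum_{j=1}^N\frac{nq-n_j}{\sqrt{nq}}\,v_jv_j^T.$$
As $q\to0$ and $nq\to\infty$, the coefficients converge in law to independent standard normal variables. Apply (2) with $\theta/\sqrt n$ in place of $\theta$. Fatou's lemma gives (4), and Jensen's inequality gives the last assertion. $\square$

From now on, write $q_u=(x^Tu)^2$ and $\Lambda_n=1+\|\mathbb P_nxx^T\|$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\|\mathbb P_nxx^T\|\le C(\|\mathbb Exx^T\|+K^2p\log p/n).$$
Thus $\mathbb E\Lambda_n\le C$ when $n\ge p\log p$. The first part of the next proof is the decoupling argument of Adamczak et al. (2011).

**Lemma 3.** *Let $n\ge p$, and let the law belong to $\mathcal M(p,s,L)$. There is a deterministic $\tau\le Cmn/p$ with the following property. Put $q_u'=\min(q_u,\tau)$ and $q_u''=q_u-q_u'$. With probability at least $1-1/n$,*
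$$\sup_u\mathbb P_n(q_u')^2\le Cm\Lambda_n,\qquad\sup_u\mathbb P_nq_u''\le Cp/n.$$

**Proof.** If $m=p$, take $\tau=K^2p$, so that $q_u''=0$ and $(q_u')^2\le K^2p\,q_u$. Suppose now that $m=L^2\log(eL)$. Multiplying each $x_i$ by an independent sign leaves $q_u$ unchanged, so we may take the $x_i$ to be symmetric.

For $1\le j\le n$, let $N_j$ be the maximum of $\|\sum_ia_ix_i\|_2$ over $j$-sparse vectors $a$ in the unit ball. Let $Q_j$ be the maximum of $\langle\sum_ia_ix_i,\sum_ia_i'x_i\rangle$ over pairs of such vectors with disjoint supports. Separating the diagonal terms and averaging over a random bipartition of the indices gives
$$N_j^2\le K^2p+4Q_j.$$

For each support, take a $1/4$-net of the unit sphere with at most $9^j$ points. Then $Q_j$ is at most twice the maximum over net pairs, and there are at most $(9en/j)^{2j}$ such pairs.

For one pair, condition on $v=\sum_ia_i'x_i$. The sum $\sum_ia_ix_i^Tv$ has independent centered sub-Gaussian terms, so it exceeds $CL\sqrt t\,\|v\|_2$ with probability at most $e^{-t}$. Take $t=3j\log(9en/j)$. Since $(en/j)^j\ge en$, the total failure probability over all pairs and all $j$ is at most
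$$\sum_{j=1}^n(9en/j)^{-j}\le1/n.$$

Outside this event, $Q_j\le CL\sqrt{j\log(en/j)}\,N_j$ for every $j$. Hence
$$N_j^2\le2K^2p+C_1L^2j\log(en/j).$$
Any $j$ of the values $(x_i^Tu)^2$ sum to at most $N_j^2$. Using $\max_{a>0}\{a\log(e/a)-at\}=e^{-t}$, we obtain, for all $u$ and $t\ge0$,
$$\mathbb P_n(q_u-t)_+\le2K^2p/n+C_1L^2e^{-t/(C_1L^2)}.\tag{10}$$

Set $\tau_0=C_1L^2\log L^2$ and $\tau=C_1L^2\log(L^2n/p)$. Then $\tau p/n\le Cm$, and (10) at $t=\tau$ gives the bound on $q_u''$. Finally, (10) gives
$$\begin{aligned}\mathbb P_n(q_u')^2&\le2\tau_0\,\mathbb P_nq_u+2\int_{\tau_0}^\tau\mathbb P_n(q_u-t)_+\,dt\\&\le2\tau_0\Lambda_n+4K^2\tau p/n+2C_1^2L^2\le Cm\Lambda_n.\qquad\square\end{aligned}$$

**Lemma 4.** *Let $n\ge p\log p$, and let the law belong to $\mathcal M(p,s,L)$. Let $f_1,\dots,f_M$ be fixed functions of $(y,x)$, bounded by a constant, with $M\le p+2$. Then*
$$\mathbb E\max_{l\le M}\|(\mathbb P_n-\mathbb E)f_l\,xx^T\|\le Cr_n.$$

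**Proof.** Rescale so that $|f_l|\le1$. By Gaussian symmetrization, the left side is at most $\sqrt{2\pi}\,n^{-1}\mathbb E\max_l\|G_l\|$, where
$$G_l=\sum_ig_if_l(y_i,x_i)x_ix_i^T.$$
Given the data, each of $\pm G_l$ has the law in Theorem 2(b), with $v_i=|f_l(y_i,x_i)|^{1/2}x_i$. Its parameters are at most
$$\widehat\sigma^2=K^2pn\Lambda_n,\qquad\widehat\kappa=n\sup_u\mathbb P_nq_u^2.$$
Sum (4) over these $2M$ matrices, apply Jensen's inequality and optimize over $\theta$. This gives
$$\mathbb E_g\max_l\|G_l\|\le2\widehat\sigma+\sqrt{2\widehat\kappa\log(2pM)}.$$

On the event of Lemma 3, use $q_u^2\le2(q_u')^2+2K^2p\,q_u''$. On its complement, use $q_u^2\le K^4p^2$. It follows that $\mathbb E\widehat\kappa\le C(nm+p^2)$. The required expectation is therefore at most
$$C\Big(\sqrt{\frac pn}+\sqrt{\frac{m\log p}n}+\frac{p\sqrt{\log p}}n\Big)\le Cr_n.\qquad\square$$

**Lemma 5.** *Let the law belong to $\mathcal M(p,s,L)$. Assume that $s\lambda\to0$ and $n\ge C(p+m\log p)$ for a large enough $C$. With probability tending to one,*
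$$\lambda_{\min}(\widehat\Sigma_{\xi^0})\ge c_{\min}/2,\qquad\|\widehat\xi-\xi^0\|_2\le C\sqrt s\lambda,\qquad\|\widehat\xi-\xi^0\|_1\le Cs\lambda.$$

**Proof.** Apply (3) with $z=\sqrt w\,x$ and $t=\log p$. Here $\sigma^2\le Cp$, and $\kappa\le Cm$ by Lemma 1(b). This proves the first claim. Hoeffding's inequality gives $\|\mathbb P_n\varepsilon x\|_\infty\le\lambda/2$ with probability tending to one.

The rest is the standard lasso argument, carried out on these two events. Let $\mathcal S$ consist of the intercept and the support of $\xi^0$. Suppose that $\|\delta\|_1\le1$ and that the penalized loss at $\xi^0+\delta$ is no larger than at $\xi^0$. Along the segment between these points, $\ddot b\ge cw$. Taylor's formula therefore gives
$$c\|\delta\|_2^2+\frac\lambda2\|\delta\|_1\le2\lambda\|\delta_{\mathcal S}\|_1\le2\lambda\sqrt{s+1}\,\|\delta\|_2.$$
Hence $\|\delta\|_2\le C\sqrt s\lambda$ and $\|\delta\|_1\le Cs\lambda<1$. By convexity, the whole sublevel set lies within $\ell_1$ distance one of $\xi^0$. A minimizer therefore exists, and every minimizer obeys the stated bounds. $\square$

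**Proof of Theorem 3.** Put $\delta=\widehat\xi-\xi^0$ and $\Delta=x^T\delta$. We work on the event of Lemma 5, where $|\Delta|\le K\|\delta\|_1\le Cs\lambda\to0$.

(a) For large $n$, we have $\ddot b(x_i^T\widehat\xi)\ge w_i/2$ for all $i$. Hence
$$\widehat\Sigma_{\widehat\xi}\succeq\tfrac12\widehat\Sigma_{\xi^0}\succeq\tfrac14c_{\min}I.$$

(b) We also restrict to the event of Lemma 3, and take $n$ large enough that $|\Delta|\le1$. We first show that
$$\sup_u\mathbb P_n|\Delta|q_u=O_P(\zeta_n+p/n),\qquad\sup_u\mathbb P_n\Delta^2q_u=O_P(\zeta_n^2+p/n).\tag{11}$$
The two left sides are at most $Cs\lambda\Lambda_n$ and $Cs^2\lambda^2\Lambda_n$, which suffices if $s\le m$.

If $s>m$, write $\delta=\|\delta\|_2v$ with $v$ a unit vector. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb P_n|\Delta|q_u\le\{\mathbb P_n\Delta^2\cdot\mathbb P_n(q_u')^2\}^{1/2}+\mathbb P_nq_u''\le C\Lambda_n\sqrt m\,\|\delta\|_2+Cp/n$$
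and
$$\mathbb P_n\Delta^2q_u\le\|\delta\|_2^2(\mathbb P_nq_v'q_u'+\tau\,\mathbb P_nq_v'')+\mathbb P_nq_u''\le C\Lambda_nm\|\delta\|_2^2+Cp/n.$$
This proves (11).

Apply Lemma 4 to the functions $w$, $\varepsilon^2$ and $\varepsilon w\,e_j^Tx$ for $1\le j\le p$. Since $\ddot b$ is Lipschitz,
$$\|\widehat\Sigma_{\widehat\xi}-\Sigma\|\le\|(\mathbb P_n-\mathbb E)w\,xx^T\|+C\sup_u\mathbb P_n|\Delta|q_u=O_P(r_n+\zeta_n).$$

For the outer product, Taylor's formula gives
$$\{y-\dot b(x^T\widehat\xi)\}^2=\varepsilon^2-2\varepsilon w\Delta+O(\Delta^2),$$
uniformly over the observations. Moreover, $\mathbb E(\varepsilon^2\mid x)=w$ and $\mathbb E(\varepsilon\mid x)=0$. Hence
$$\begin{aligned}\|\check\Sigma-\Sigma\|&\le\|(\mathbb P_n-\mathbb E)\varepsilon^2xx^T\|+2\|\delta\|_1\max_j\|(\mathbb P_n-\mathbb E)\varepsilon w(e_j^Tx)xx^T\|\\&\quad+C\sup_u\mathbb P_n\Delta^2q_u\\&=O_P(r_n+\zeta_n^2).\end{aligned}$$
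Both errors are $o_P(1)$. Condition (C2) and the identity
$$M^{-1}-\Theta=M^{-1}(\Sigma-M)\Theta\tag{12}$$
transfer these rates to the inverses. $\square$

**Proof of Theorem 1.** In parts (a) and (b), let $k$ be the largest power of two not exceeding $c_0m$.

*Part (a).* Use Example 1 with equal stratum probabilities. If $n<p$, every $\widehat\Sigma_\xi$ is singular.

Otherwise $p\le n\le c(p+m\log p)$. For small $c$, this forces $m\ge p/\log p$. Hence, for large $p$, we have $\log k\ge\frac12\log p$ and $n\le\frac12k\log k$. By the coupon collector theorem, some stratum $j$ is unobserved with probability tending to one. The vector $(0,h_j,0)$ is then orthogonal to every $x_i$.

*Part (b).* We use the following consequence of Theorem 2.5 in Tsybakov (2009). Suppose that $P_0,\dots,P_M$, with $M\ge4$, have parameters at pairwise distance at least $2r$. If $\mathrm{KL}(P_j^n,P_0^n)\le0.01\log M$ for every $j$, then every estimator has error at least $r$ with probability at least $1/2$ under one of these laws.

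By (12) and $c_{\max}=1$, we have $\|\Theta-\Theta'\|\ge\|\Sigma-\Sigma'\|$. It therefore suffices to separate the information matrices. We take $\xi^0=0$ and let $c_1$ be a small absolute constant.

First, use Example 1 with $\gamma=c_1\sqrt{k\log k/n}\le c_1$. Let $\pi^{(0)}$ be uniform, and put
$$\pi^{(j)}=(1-\gamma/k)\pi^{(0)}+(\gamma/k)e_j,\qquad1\le j\le k.$$
Comparing eigenvalues in the direction $h_j$ shows that the matrices $4\Sigma$ are at pairwise distance at least $\gamma/2$. Also,
$$\mathrm{KL}(P_j^n,P_0^n)\le n\chi^2(\pi^{(j)},\pi^{(0)})\le n\gamma^2/k=c_1^2\log k.$$
This gives the lower bound $c\sqrt{m\log m/n}$.

Second, put $q=p-2$ and $\gamma=c_1/\sqrt n$. For $\omega\in\{0,1\}^q$, let
$$x=(1,\eta,\eta\eta_1,\dots,\eta\eta_q),$$
where the signs are independent, $\mathbb E\eta=0$ and $\mathbb E\eta_j=\gamma\omega_j$. Since $\|\gamma\omega\|_2\le c_1$, we have $\|4\Sigma_\omega-I\|\le c_1+2c_1^2$ and $L_p\le C$. These laws therefore belong to $\mathcal M(p,s,L)$.

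The Varshamov–Gilbert lemma supplies $0$ and at least $2^{q/8}$ further vectors $\omega$, at pairwise Hamming distance at least $q/8$. The second column of $4\Sigma_\omega$ is $(0,1,\gamma\omega)$. Hence
$$\|\Sigma_\omega-\Sigma_{\omega'}\|\ge\frac\gamma4\sqrt{q/8},\qquad\mathrm{KL}(P_\omega^n,P_0^n)\le nq\gamma^2=c_1^2q.$$
This gives the lower bound $c\sqrt{p/n}$. Since $m\log p\le m\log m+p$, the larger of the two bounds is at least $cr_n$.

*Part (c).* Use Example 2 with $k=\min(d,\lfloor c_0m\rfloor)$. Let $v$ be the unit vector with entries $d^{-1/2}$ on the $d$ active covariates. Put $T=x^Tv$ and $a=\lambda\sqrt d$. Then
$$x^T\xi^0=1+aT,\qquad a\sqrt k\asymp\zeta_n\to0.$$

We have $\mathbb ET=0$, $\mathbb ET^2\le5/4$ and $\mathbb ET^4\le C(1+d^2\,\mathbb EU^4)\le Ck$. In the expansion of $T^3$, every term with a repeated index has mean zero. Therefore
$$\mathbb ET^3=\frac{\sqrt k}8\Big(1-\frac1d\Big)\Big(1-\frac2d\Big)\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)\ge\frac{\sqrt k}{162}.$$
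Taylor's formula gives
$$v^T\Sigma v=\ddot b(1)\,\mathbb ET^2+b^{(3)}(1)\,a\,\mathbb ET^3+O(a^2k),\qquad b^{(3)}(1)\ne0.\tag{13}$$

We next identify the lasso solution. For an inactive covariate, $\mathbb E(y\,e_j^Tx)=0$. For an active one, exchangeability and $\ddot b\le1/4$ give
$$|\mathbb E(y\,e_j^Tx)|=d^{-1/2}\big|\mathbb E[\{\dot b(1+aT)-\dot b(1)\}T]\big|\le5\lambda/16.$$
Let $\bar y=\mathbb P_ny$. By Hoeffding's inequality, with probability tending to one, $0<\bar y<1$ and
$$\max_{j\ge2}|\mathbb P_n(y-\bar y)e_j^Tx|<\lambda.$$
On this event, $(\operatorname{logit}\bar y,0,\dots,0)$ satisfies the Karush–Kuhn–Tucker conditions with strict inequalities. All lasso solutions share the same fitted values, so this solution is unique.

Now $\bar y=\dot b(1)+O(a^2)+O_P(n^{-1/2})$ and $\mathbb P_nT^2=\mathbb ET^2+O_P(\sqrt{k/n})$. Hence
$$v^T\widehat\Sigma_{\widehat\xi}\,v=\bar y(1-\bar y)\,\mathbb P_nT^2=\ddot b(1)\,\mathbb ET^2+O_P\big(a^2+\sqrt{k/n}\big).\tag{14}$$
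Because $\lambda\sqrt n\to\infty$ and $\zeta_n\to0$, the remainders in (13) and (14) are $o_P(\zeta_n)$. Thus $\|\widehat\Sigma_{\widehat\xi}-\Sigma\|\ge c\zeta_n$ with probability tending to one.

Finally, $\Theta\succeq I$. If $\|\widetilde\Theta-\Theta\|\le1/2$, then $\|\widehat\Sigma_{\widehat\xi}\|\le2$, and (12) gives
$$\|\widetilde\Theta-\Theta\|\ge\tfrac12\|\widehat\Sigma_{\widehat\xi}-\Sigma\|.$$
Otherwise the error exceeds $1/2$, which is larger than $c\zeta_n$ for large $n$. $\square$
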